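# A Forward-Pass Proof of the Sharpness of Flattest Minima in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mulayoff and Michaeli (2020) determined the sharpness of the flattest minima of a deep linear network trained on white data, together with the top eigenvector of the Hessian at these minima. We give a short, self-contained proof of their theorem. It rests on one identity: a rank-one update to each layer raises the gain of every layer on a given input by the same amount. Along this update the network acts on that input exactly as a scalar network does, and at a flattest minimum the update is itself the top eigenvector. Their theorems on intermediate gains and layer coupling then follow in a few lines. We also obtain an elementary proof of the recent formula of Fang, Calhoun and Bi (2026) for non-white data.

## 1. Introduction

The step size of gradient descent limits the minima at which it can settle. A minimum is linearly stable for step size $\eta$ only if its sharpness, the largest eigenvalue of the Hessian, is at most $2/\eta$ (Wu et al., 2018). This raises the question of how flat a minimum can be, and what the flattest ones look like.

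Mulayoff and Michaeli (2020) answered it for linear networks with a quadratic loss and white data. For $m$ layers and an optimal end-to-end map of norm $\sigma$, the least sharpness is $2m\sigma^{2(1-1/m)}$. Their proof treats this as a minimax problem over matrices. Fang et al. (2026) recently extended the formula to all input covariances. Both arguments probe the Hessian with a test matrix placed at the output, which must be propagated backward through the layers.

Our aim is to show that one forward pass suffices. We start with scalar networks, where the result is the inequality of arithmetic and geometric means (AM–GM). We then find a direction in parameter space along which the same computation applies to any network. Apart from AM–GM, the proof uses only the triangle and Cauchy–Schwarz inequalities and the definition of the operator norm. It appears in full in Section 5. The theorems belong to the authors above, and our contribution is the proof.

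## 2. Problem Setting

Let $w=(W_1,\dots,W_m)$ with $W_k\in\mathbb R^{d_k\times d_{k-1}}$, $d_0=d_x$ and $d_m=d_y$. Write

$$P(w)=W_m\cdots W_1,\qquad W_{\le k}=W_k\cdots W_1,\qquad W_{>k}=W_m\cdots W_{k+1},$$

and $W_{<k}=W_{\le k-1}$. Empty products are identity matrices. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product of vectors, matrices and tuples of matrices. The operator norm is $\|\cdot\|_2$.

The loss is the empirical mean $\ell(w)=\hat{\mathbb E}\|y-P(w)x\|^2$. Let $\Sigma=\hat{\mathbb E}[xx^\top]$ and $T=\hat{\mathbb E}[yx^\top]\Sigma^{-1}$. The assumptions are those of Mulayoff and Michaeli.

- **A1.** Every width satisfies $d_k\ge\min\{d_x,d_y\}$.
- **A2.** $\Sigma=I$.

Under A2, expanding the square gives

$$\ell(w)=\|P(w)-T\|^2+\text{const}.\tag{1}$$

The global minima form the set $\Omega=\{w:P(w)=T\}$, which is nonempty by (4) below. Let $H_w$ be the Hessian of $\ell$ at $w$. The set $\Omega_0$ of *flattest minima* consists of the minimizers of $\lambda_{\max}(H_w)$ over $\Omega$.

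## 3. Warm-Up: Scalar Networks

Suppose that all widths are one, and that the weights are positive numbers $a_1,\dots,a_m$ with product $T=\sigma$. By (1), the sharpness is $2\|\nabla P\|^2$. Add the same amount $t$ to every weight. By AM–GM, the product grows at the rate

$$\frac{d}{dt}\bigg|_{t=0}\ \prod_{k=1}^m(a_k+t)=\sum_{k=1}^m\frac{\sigma}{a_k}\ \ge\ m\,\sigma^{1-1/m},\tag{2}$$

with equality exactly when all the $a_k$ are equal. The direction $(1,\dots,1)$ has length $\sqrt m$, so the sharpness is at least $2m\sigma^{2(1-1/m)}$. Equal weights attain this value.

The scalar statement $\sum_k\sigma^2/a_k^2\ge m\sigma^{2(1-1/m)}$ is equivalent to AM–GM, so every proof of the general theorem must contain that inequality. To reuse (2) for matrices, we only need the right meaning of "add $t$ to every weight".

## 4. Main Results

Let $\sigma=\|T\|_2$ and $s=\sigma^{1/m}$. Fix any unit vectors $u,v$ with $Tv=\sigma u$ and $T^\top u=\sigma v$. The top singular value need not be simple. Set

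$$r_k=W_{<k}v,\qquad q_k=W_{>k}^\top u,\qquad b=(q_1r_1^\top,\dots,q_mr_m^\top).$$

Mulayoff and Michaeli write $b$ as $\Phi(v\otimes u)$, where $\Phi$ has blocks $W_{<k}\otimes W_{>k}^\top$. This is the same vector, since $r_k\otimes q_k=\operatorname{vec}(q_kr_k^\top)$.

**Theorem 1 (Sharpness of flattest minima; Mulayoff and Michaeli, 2020).** *Under A1 and A2, the set $\Omega_0$ is nonempty, and every $w\in\Omega_0$ satisfies*

$$\lambda_{\max}(H_w)=2m\,\sigma^{2(1-1/m)}\qquad\text{and}\qquad H_wb=\lambda_{\max}(H_w)\,b.$$

*If $T\neq0$, then $b\neq0$.*

The case $T=0$ is trivial. For $m\ge2$, the loss (1) is constant to order $2m-1$ at $w=0$, so every flattest minimum has $H_w=0$. For $m=1$ we have $H_w=2I$, and the formula holds with $0^0=1$. From now on, $T\ne0$.

The proof also yields the other three theorems of that paper, which we number as it does. All three assume A1 and A2 and are deduced in Appendix I.

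**Theorem 2 (Intermediate gains).** *Let $w\in\Omega_0$ and $0\le k\le m$.*

1. *$W_{\le k}$ has the right singular vector $v$, with singular value $s^k$.*
2. *$\|W_{\le k}\|_2\le\sqrt m\,s^k$.*
3. *$W_{>k}$ has the left singular vector $u$, with singular value $s^{m-k}$.*
4. *$\|W_{>k}\|_2\le\sqrt m\,s^{m-k}$.*

**Theorem 3 (Layer coupling).** *Let $w\in\Omega_0$. For each $k$, the vectors $\bar q_k=q_k/\|q_k\|$ and $\bar r_k=r_k/\|r_k\|$ form a left and right singular pair of $W_k$ with singular value $s$. Moreover, $\bar r_{k+1}=\bar q_k$.*

**Theorem 4 (Sufficient condition).** *Every $w\in\Omega$ whose layers all have operator norm $s$ lies in $\Omega_0$.*

## 5. Proof of Theorem 1

Put $c=s^{m-1}=\sigma^{1-1/m}$. At any $w\in\Omega$, we have $P(w+\Delta)=T+J\Delta+O(\|\Delta\|^2)$, where

$$J\Delta=\sum_{k=1}^m W_{>k}\,\Delta_k\,W_{<k}.$$

Substituting into (1) gives $H_w=2J^\top J$, so $\lambda_{\max}(H_w)=2\|J\|_2^2$. Also, $u^\top(J\Delta)v=\langle b,\Delta\rangle$ for all $\Delta$, so $b=J^\top(uv^\top)$.

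**Some minimum has $\|J\|_2\le\sqrt m\,c$.** If every layer has operator norm $s$, then

$$\|J\Delta\|\le c\sum_k\|\Delta_k\|\le\sqrt m\,c\,\|\Delta\|.\tag{3}$$

Such a minimum exists. By A1, we can choose matrices $Q_k\in\mathbb R^{d_k\times\operatorname{rank}T}$ with orthonormal columns, those of $Q_m$ spanning the range of $T$. The layers

$$W_1=s^{1-m}Q_1Q_m^\top T,\qquad W_k=s\,Q_kQ_{k-1}^\top\quad(k\ge2)\tag{4}$$

have operator norm $s$ and product $Q_mQ_m^\top T=T$.

**Every minimum has $\|J\|_2\ge\sqrt m\,c$.** Feed $v$ to the network. The signal never vanishes, since it ends at $\sigma u$. Normalizing it after each layer gives unit vectors $v=e_0,e_1,\dots,e_m=u$ and gains $a_k>0$ with

$$W_ke_{k-1}=a_ke_k,\qquad a_1\cdots a_m=\sigma.$$

Let $E=(E_1,\dots,E_m)$ with $E_k=e_ke_{k-1}^\top$, so that $\|E\|=\sqrt m$. Then $(W_k+tE_k)e_{k-1}=(a_k+t)e_k$, and hence

$$\boxed{\,P(w+tE)\,v=(a_1+t)\cdots(a_m+t)\,u.\,}\tag{5}$$

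Differentiating at $t=0$ and applying (2), we get

$$mc\ \le\ \sum_k\frac{\sigma}{a_k}\ =\ \langle JE,\,uv^\top\rangle\ \le\ \sqrt m\,\|J\|_2.\tag{6}$$

The least sharpness is therefore $2mc^2$, and it is attained.

**The eigenvector.** At a flattest minimum the two ends of (6) agree, so $\langle JE,uv^\top\rangle=\langle E,b\rangle=mc$. Since $\|JE\|\le mc$ and $\|b\|\le\sqrt m\,c$, both inner products attain equality in Cauchy–Schwarz. Thus

$$JE=mc\,uv^\top,\qquad b=cE.\tag{7}$$

It follows that $b\neq0$ and $H_wb=2c\,J^\top JE=2mc^2\,b$. $\qquad\blacksquare$

## 6. Related Work

**The original proof.** Mulayoff and Michaeli (2020) compute the Hessian by Kronecker calculus and express its top eigenvalue as a maximum over test matrices. They bound this maximum using a matrix form of AM–GM and a telescoping matrix product, and then optimize the bound. For attainment, they diagonalize the problem at a balanced minimum and solve a linear program over a simplex. The eigenvector takes a separate argument, and the coupling takes two further lemmas. Here these steps are replaced by (3)–(7). The use of AM–GM is theirs, and a bound equivalent to (3) appears in their proof of Theorem 4.

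**The closest later proof.** Fang et al. (2026) treat general covariances. As outlined in their Section 2, they test with rank-one matrices, reduce the sharpness at an explicit minimum to a smaller eigenvalue problem, and match the two bounds by a minimax argument using Danskin's theorem. For white data the last step is trivial, and what remains is the shortest earlier route to the value that we know. The factorization (4) is theirs, up to a choice of bases. Their Theorem 4 also bounds the sharpness in terms of the gains $a_k$, and derives the coupling from the equality cases.

Our proof differs in what it tests. The test matrix $uv^\top$ leads to $\sum_k\|q_k\|^2\|r_k\|^2$. The backward signals $q_k$ must then be estimated layer by layer, and each estimate revisited to obtain the coupling. The direction $E$ replaces those estimates by the exact identity (5). For the lower bound alone, this saves one step. The further saving is that the test direction is the eigenvector, so the value, the eigenvector and the coupling all come from the single line (6). For non-white data, Appendix II also removes the minimax argument.

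**Directions in parameter space.** The idea of avoiding tensor algebra by exhibiting a direction of large curvature is due to Marion and Chizat (2024), who obtained the lower bound for networks with one output. Our argument follows that strategy, for any number of outputs. Layerwise rank-one perturbations also appear in the analysis of balanced minima by Ghosh et al. (2025). The identity $H_w=2J^\top J$ is standard. Estimates like (3) appear in Josz (2025) for two layers, and in Kamber and Parhi (2026) for any depth.

## 7. Conclusion

The normalized activations of one input single out a scalar network inside a deep linear network. The full network is at least as sharp as this scalar network, whose least sharpness is given by AM–GM. At a flattest minimum, raising all of its gains together is a sharpest direction. Read layer by layer, this fact is the coupling found by Mulayoff and Michaeli.

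## References

Fang, Y., Calhoun, V. D., and Bi, Y. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.

Ghosh, A., Kwon, S. M., Wang, R., Ravishankar, S., and Qu, Q. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.

Josz, C. On the geometry of flat minima. arXiv:2509.11386, 2025.

Kamber, A. and Parhi, R. Sharpness of minima in deep matrix factorization. *NeurIPS*, 2026. arXiv:2509.25783.

Marion, P. and Chizat, L. Deep linear networks for regression are implicitly regularized towards flat minima. *NeurIPS*, 2024. arXiv:2405.13456.

Mulayoff, R. and Michaeli, T. Unique properties of flat minima in deep networks. *ICML*, PMLR 119:7108–7118, 2020. arXiv:2002.04710.

Wu, L., Ma, C., and E, W. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*, 2018.

---

# Supplementary Material

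Neither appendix is needed for Theorem 1.

## I. Proofs of Theorems 2–4

**Theorem 3.** Equality in (6) forces $a_k=s$ for all $k$, so $r_k=s^{k-1}e_{k-1}$. The $k$th block of $b=cE$ then gives $W_{>k}^\top u=s^{m-k}e_k$. This also holds for $k=0$, because $T^\top u=\sigma v$. Comparing consecutive values of $k$, we obtain

$$W_ke_{k-1}=s\,e_k,\qquad W_k^\top e_k=s\,e_{k-1}.\tag{S1}$$

Since $\bar r_k=e_{k-1}$ and $\bar q_k=e_k$, this is the claim. $\blacksquare$

**Theorem 2.** Composing the relations (S1) gives parts 1 and 3. For the other two, let $z\in\mathbb R^{d_k}$ be a unit vector, and recall that $\|J\|_2=\sqrt m\,s^{m-1}$.

For $k<m$, perturb only layer $k+1$, by $e_{k+1}z^\top$. Then $J\Delta=s^{m-k-1}uz^\top W_{\le k}$, so $\|z^\top W_{\le k}\|\le\sqrt m\,s^k$. This is part 2.

For $k>0$, perturb only layer $k$, by $ze_{k-1}^\top$. Then $J\Delta=s^{k-1}W_{>k}zv^\top$, so $\|W_{>k}z\|\le\sqrt m\,s^{m-k}$. This is part 4.

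In the two omitted cases the matrix is $T$, whose operator norm is $s^m$. $\blacksquare$

**Theorem 4.** By (3), such a point has sharpness at most $2mc^2$, which is the least value on $\Omega$. $\blacksquare$

## II. Non-White Data

Fang et al. (2026) proved the following formula, which settled a conjecture of Mulayoff and Michaeli. We replace their minimax step by a computation in a plane.

**Theorem 5 (Fang et al., 2026).** *Assume A1, $\Sigma\succ0$, $T\neq0$ and $m\ge2$. Then $\min_{w\in\Omega}\lambda_{\max}(H_w)=2mF$, where*

$$F=\max_{\|x\|=1}\ \|\Sigma^{1/2}x\|^{2/m}\,\|T\Sigma^{1/2}x\|^{2(1-1/m)}.$$

*Proof.* The loss is now $\|(P(w)-T)\Sigma^{1/2}\|^2+\text{const}$. The sharpness at a minimum is therefore $2\|K\|_2^2$, where $K\Delta=(J\Delta)\Sigma^{1/2}$. Let $x$ attain $F$, and put $\xi=\Sigma^{1/2}x$ and $g=(\|T\xi\|/\|\xi\|)^{1/m}>0$. Then

$$F=g^{2m-2}\|\xi\|^2=g^{-2}\|T\xi\|^2.$$

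*Lower bound.* Build $E$ as in Section 5, starting from $e_0=\xi/\|\xi\|$. The gains have product $g^m$, and (5) holds with $e_0,e_m$ in place of $v,u$. By (2),

$$\sqrt m\,\|K\|_2\ge\|(KE)x\|=\|(JE)\xi\|\ge m\,g^{m-1}\|\xi\|=m\sqrt F.$$

*Upper bound.* Define

$$A=\frac{\Sigma}{\|\xi\|^2},\qquad C=\frac{\Sigma^{1/2}T^\top T\Sigma^{1/2}}{\|T\xi\|^2},\qquad M=\frac{A+(m-1)C}{m}.$$

Take the minimum (4) with $g$ in place of $s$. It has $\|W_{>k}\|_2=g^{m-k}$ for $k\ge1$, and $W_{<k}^\top W_{<k}=g^{2(k-1-m)}T^\top T$ for $k\ge2$. Hence, for every $B\in\mathbb R^{d_y\times d_x}$,

$$\|K^\top B\|^2=\sum_k\|W_{>k}^\top B\Sigma^{1/2}W_{<k}^\top\|^2\le mF\operatorname{tr}(BMB^\top).$$

It remains to show that $M\preceq I$. The maximality of $x$ says that

$$G(z):=(z^\top Az)^{1/m}(z^\top Cz)^{1-1/m}\le\|z\|^2\qquad\text{for all }z.\tag{S2}$$

Equality holds at $x$, where both quadratic forms equal one. Comparing gradients there gives $Mx=x$. Let $y\perp x$ be a unit eigenvector of $M$ with eigenvalue $\mu$. Put $\delta=x^\top(A-C)y$ and $\kappa=y^\top(A-C)y$.

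- If $\delta\ne0$, the vector $z=2\delta y-\kappa x$ satisfies $z^\top Az=z^\top Cz$, so $G(z)=z^\top Mz$. Then (S2) reads $4\delta^2\mu+\kappa^2\le4\delta^2+\kappa^2$.
- If $\delta=0$, then $x^\top Ay=x^\top Cy=x^\top My=0$. At $z=x+ty$, (S2) reads $1+\mu t^2+O(t^4)\le1+t^2$.

In both cases $\mu\le1$. Thus $M\preceq I$ and $\|K\|_2^2\le mF$. $\blacksquare$
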